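# One Series Is Enough: A Short Proof of the Group Regret Bound for Natural Extensions of UCB to Multi-agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Madhushani and Leonard studied $K$ agents that run an Upper Confidence Bound (UCB) algorithm on a common bandit problem for $T$ steps. They bounded the expected group regret by $O(K\log T)$ without communication, and by $O(K\log T+K\log(d_{avg}+1))$ when rewards from the optimal option are shared over a graph of average degree $d_{avg}$. We prove both bounds with one short argument, which bounds the mean of a single random series and then inspects a single time step. It uses no martingale, peeling, tail probability or sum over time. It keeps the original coefficient of $\log T$ and gives $O(K\log T)$ on every graph.

## 1 Introduction

An agent in a multi-agent bandit problem can use its neighbors' rewards in a very direct way: it pools them with its own and runs UCB [1] on the pooled data. Madhushani and Leonard [7] call this the natural extension of UCB. The rule is harder to analyze than to state, because after $t$ steps an agent with $d$ neighbors may hold up to $(d+1)t$ observations of an option. The usual union bound over these counts adds a term linear in $d$ to the agent's regret. The main theorem of [7] has only $\log(d+1)$, and most of its proof is spent on this point.

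*Can the regret be bounded without tracking how many observations an agent holds?*

It can. Let $Y_n$ be the error in the average of the first $n$ observations of an option with variance proxy $\sigma^2$. For a tolerance $\varepsilon>0$, put

$$W=\sum_{n=1}^{\infty}\exp\left(\frac{n(Y_n^2-\varepsilon^2)}{4\sigma^2}\right).$$

The mean of $W$ is bounded by a geometric series. Now read $W$ as a time. Once $t\ge W$, every term of the series is at most $t$. Taking logarithms shows that the estimate is then within $\varepsilon$ plus the UCB radius of the true mean, whatever the number of observations. The rest of the argument is deterministic.

**Related work** The proof in [7] builds an exponential supermartingale, divides the possible counts into geometric blocks (peeling), and tunes a Chernoff bound on each block. It then splits a suboptimal choice into three events, sums their probabilities over time by an integral estimate, and averages over degrees by concavity. The pooled rule is also studied in [2, 3]. Celis and Salehi [2, Theorem 3.1] already state a degree-free bound, whose proof they describe as parallel to the single-agent one, so we claim no priority for that form of the result. The single-agent union bound, carried over unchanged, gives only $O(K\log T+Kd_{avg})$. The short analysis in [4] takes concentration as a hypothesis and uses a confidence level set by the horizon.

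The closest argument is the single-agent proof of Lattimore and Szepesvári [6, Theorem 8.1]. We borrow its tolerance $\varepsilon$, which makes sums over sample sizes converge, and adapting that proof is the simplest earlier route to the theorem that we know. It divides suboptimal choices into two classes. One class is handled by a tail bound summed over both time and sample size, and the other by a separate lemma involving an integral [6, Lemma 8.2]. Here the mean of $W$ replaces both estimates and the division into classes.

Our other ingredients also have precedents. A random time after which an index stays large appears in [5]. One random variable controls all estimation errors in [8, Lemma 5]. Inspecting the last choice of an option is a familiar device; see, for example, [9]. Drawing rewards in advance [6, Section 4.6] and the Gaussian computation in Lemma 1 [10, Theorem 2.6] are standard. What we add is the use of the explicit series $W$ as the random time. No result from these works is assumed.

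**Key contributions**

- We prove Theorem 1 of [7] from one moment computation and one chain of inequalities, treating both communication protocols at once.
- The resulting bound has the same coefficient of $\log T$ as in [7] and does not depend on the graph.

## 2 Mathematical Formulation

We use the model and notation of [7]. There are $N$ options and $K$ agents. A reward $X_i$ from option $i$ has mean $\mu_i$ and is sub-Gaussian with variance proxy $\sigma_i^2>0$:

$$\mathbb E\,e^{\lambda(X_i-\mu_i)}\le e^{\lambda^2\sigma_i^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$

Fix an option $i^*$ of largest mean, and write $\Delta_i=\mu_{i^*}-\mu_i$.

**Assumption 1** *The numbers $\sigma_i$ are available to every agent.*

**Remark 1** *An upper bound on a variance proxy is again a variance proxy, so upper bounds suffice. One may also allow $\sigma_i=0$. The estimate of such an option is exact, and Lemma 1 holds for it with $W_i=0$.*

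The agents are the vertices of a fixed undirected graph $G$ with average degree $d_{avg}$. At each step, every agent chooses one option and observes its own reward.

**Assumption 2** *Given the past and the current choices, the $K$ rewards of a step are independent, and each has the distribution of the option chosen.*

Let $n_i^k(t)$ count the choices of option $i$ by agent $k$ in the first $t$ steps. Let $N_i^k(t)$ count the rewards from $i$ that agent $k$ has observed by then, including those sent by neighbors, and let $\widehat\mu_i^k(t)$ be their average. In particular, $n_i^k(t)\le t$ and $n_i^k(t)\le N_i^k(t)$.

**Definition 1 (Natural Extension of UCB Sampling Rule)** *Fix $\xi>1$. At step $t+1$, agent $k$ chooses an option $i$ that maximizes*

$$Q_i^k(t)=\widehat\mu_i^k(t)+C_i^k(t),\qquad C_i^k(t)=\sigma_i\sqrt{\frac{2(\xi+1)\log t}{N_i^k(t)}}.$$

*As usual, $Q_i^k(t)=+\infty$ if $N_i^k(t)=0$. Ties are broken by any rule that does not depend on future rewards.*

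Under the first protocol, agents send nothing. The second protocol is the following.

**Definition 2 (Oracle Communication Rule)** *An agent that chooses $i^*$ sends the resulting reward to all its neighbors. No other reward is sent.*

## 3 Theoretical Results

The expected group cumulative regret is

$$\mathbb E(R(T))=\sum_{k=1}^K\sum_{i=1}^N\Delta_i\,\mathbb E\big(n_i^k(T)\big).$$

Throughout, $\rho=\sqrt{2/(\xi+1)}$. Since $\xi>1$, we have $\rho<1$.

**Theorem 1 (Upper Bound on Group Regret)** *Suppose all agents follow Definition 1. Under either protocol, for every graph $G$ and every $T\ge2$,*

$$\mathbb E(R(T))\le K\sum_{i:\Delta_i>0}\left(\frac{8(\xi+1)\sigma_i^2}{\Delta_i}\log T+\Delta_i+\frac{96(\sigma_i^2+\sigma_{i^*}^2)}{(1-\rho)^2\Delta_i}\right).\tag{1}$$

*In particular, with implied constants independent of $K$, $T$ and $G$:*

1. *With no communication, $\mathbb E(R(T))=O(K\log T)$.*
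2. *With oracle communication, $\mathbb E(R(T))=O(K\log T)$, and hence $\mathbb E(R(T))=O(K\log T+K\log(d_{avg}+1))$.*

Appendix A contains the complete proof. The bound in the abstract of [7] is a special case.

**Corollary 1 (Specialization to complete graph)** *On the complete graph, the expected group regret is $O(K\log T)$ with no communication and $O(K\log T+K\log K)$ with oracle communication.*

**Proof of Corollary 1** Put $d_{avg}=K-1$ in Theorem 1. ∎

**Remark 2** *The $\log T$ term in (1) is the same as in the explicit bounds (11) and (12) of [7]. The additive constants differ. Ours grows when a gap shrinks or $\xi$ approaches $1$, while the one in [7] grows with the degree.*

## 4 Discussion and Conclusion

Communication determines how far an agent has read into its list of rewards from an option. The series $W$ controls the whole list at once, which is why the graph never enters the proof.

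This affects how the theorem should be read. In [7], the term $K\log(d_{avg}+1)$ is interpreted as a cost of sharing information about the optimal option. Both statements in the theorem are upper bounds, however, and (1) shows that this term can be dropped. The simulations in [7] do show larger regret under oracle communication. They are consistent with (1), since two protocols can obey the same upper bound and still differ. We neither prove nor refute an ordering of the actual regrets.

## References

[1] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47(2-3):235–256, 2002.

[2] L. E. Celis and F. Salehi. Lean from thy neighbor: Stochastic & adversarial bandits in a network. *arXiv:1704.04470*, 2017.

[3] R. K. Kolla, K. Jagannathan, and A. Gopalan. Collaborative learning of stochastic bandits over a social network. *IEEE/ACM Transactions on Networking*, 26(4):1782–1795, 2018.

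[4] V. Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. *arXiv:2512.18409*, 2025.

[5] T. Lattimore. Regret analysis of the anytime optimally confident UCB algorithm. *arXiv:1603.08661*, 2016.

[6] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[7] U. Madhushani and N. E. Leonard. It doesn't get better and here's why: A fundamental drawback in natural extensions of UCB to multi-agent bandits. In *I Can't Believe It's Not Better! Workshop at NeurIPS*, 2020.

[8] C. Qin, D. Klabjan, and D. Russo. Improving the expected improvement algorithm. *arXiv:1705.10033*, 2017.

[9] D. Simchi-Levi, Z. Zheng, and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. *arXiv:2206.02969*, 2022.

[10] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

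## A Proof of Theorem 1

Fix an agent $k$. For each option $j$, draw in advance a list of rewards $X_{j,1},X_{j,2},\dots$, with all entries of all lists independent. At each step, after the choices are made, hand out the rewards in a fixed order of the agents, starting with $k$. A reward from $j$ that agent $k$ will observe is the next unused entry of list $j$. Every other reward is drawn afresh.

Whether $k$ observes a reward is settled before its value is revealed, so this construction satisfies Assumption 2 and has the same law as the original process. In it, $\widehat\mu_j^k(t)$ is the average of the first $N_j^k(t)$ entries of list $j$.

**Lemma 1 (Concentration after a Random Time)** *For each option $j$ and each $\varepsilon>0$, there is a random variable $W_j\ge0$ with $\mathbb E(W_j)\le6\sigma_j^2/\varepsilon^2$ such that*

$$\big|\widehat\mu_j^k(t)-\mu_j\big|\le\varepsilon+\rho\,C_j^k(t)\qquad\text{whenever }t\ge W_j\text{ and }N_j^k(t)\ge1.$$

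**Proof of Lemma 1** Let $Y_n=\frac1n\sum_{r=1}^nX_{j,r}-\mu_j$, and define

$$W_j=\sum_{n=1}^{\infty}\exp\left(\frac{n(Y_n^2-\varepsilon^2)}{4\sigma_j^2}\right).$$

By independence, $Z=\sqrt n\,Y_n/\sigma_j$ satisfies $\mathbb E\,e^{\lambda Z}\le e^{\lambda^2/2}$ for all $\lambda$. Let $g$ be a standard normal variable independent of $Z$. Integrating $e^{gZ/\sqrt2}$ in the two possible orders gives

$$\mathbb E\,e^{Z^2/4}=\mathbb E\,e^{gZ/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$

Since $\sum_{n\ge1}e^{-nx}=1/(e^x-1)\le1/x$ for $x>0$,

$$\mathbb E(W_j)\le\sqrt2\sum_{n=1}^{\infty}e^{-n\varepsilon^2/(4\sigma_j^2)}\le\frac{6\sigma_j^2}{\varepsilon^2}.$$

If $t\ge W_j$, every term of the series is at most $t$. Taking the logarithm of the term with $n=N_j^k(t)$ gives

$$\big(\widehat\mu_j^k(t)-\mu_j\big)^2=Y_n^2\le\varepsilon^2+\frac{4\sigma_j^2\log t}{n}=\varepsilon^2+\big(\rho\,C_j^k(t)\big)^2\le\big(\varepsilon+\rho\,C_j^k(t)\big)^2.\qquad∎$$

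**Proof of Theorem 1** Fix an option $i$ with $\Delta_i>0$, and take $W_i$ and $W_{i^*}$ from Lemma 1 with $\varepsilon=(1-\rho)\Delta_i/4$. We claim that, on every outcome,

$$n_i^k(T)\le1+\max\left\{W_i,\;W_{i^*},\;\frac{8(\xi+1)\sigma_i^2}{\Delta_i^2}\log T\right\}.\tag{2}$$

Put $n=n_i^k(T)-1$. We may assume $n>\max\{W_i,W_{i^*}\}$, so $n\ge1$. Let $t+1\le T$ be the last step at which agent $k$ chooses $i$. Then $n_i^k(t)=n$, so $t\ge n$ and $N_i^k(t)\ge n$. Also $Q_{i^*}^k(t)\le Q_i^k(t)<\infty$, so $N_{i^*}^k(t)\ge1$. Lemma 1 therefore applies to both options at time $t$. As $\rho<1$, it gives

$$\mu_{i^*}-\varepsilon\;\le\;Q_{i^*}^k(t)\;\le\;Q_i^k(t)\;\le\;\mu_i+\varepsilon+(1+\rho)\,C_i^k(t).$$

Because $\Delta_i-2\varepsilon=(1+\rho)\Delta_i/2$, it follows that $C_i^k(t)\ge\Delta_i/2$. Hence

$$n\le N_i^k(t)\le\frac{8(\xi+1)\sigma_i^2}{\Delta_i^2}\log T,$$

which proves (2).

Bound the maximum in (2) by the sum and take expectations, using

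$$\mathbb E(W_i+W_{i^*})\le\frac{96(\sigma_i^2+\sigma_{i^*}^2)}{(1-\rho)^2\Delta_i^2}.$$

Multiplying by $\Delta_i$ and summing over $i$ and $k$ gives (1). ∎

**Remark 3** *In [7], the oracle indicator at step $t+1$ is defined from the choice at step $t$. This can also be read as a one-step delay, or as sending the reward of step $t+1$ when $i^*$ was chosen at step $t$. The proof covers both readings unchanged. In each, whether $k$ will observe a reward is settled before it is drawn, and the rewards $k$ has observed form an initial segment of each list.*
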